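\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\Null}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{propagain}{Proposition 1}
\newtheorem*{coragain}{Corollary 1}
\newtheorem*{thmagain}{Theorem 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Volume Bound for\\ Projected Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected randomized smoothing certifies a classifier on a cylinder around its input. The main theorem of Pfrommer, Anderson, and Sojoudi bounds from below the volume of this cylinder inside the cube of feasible inputs, and its proof quotes Vaaler's cube slicing theorem. This note proves the bound from first principles in about a page. We show that a uniform point of any $k$-dimensional affine slice of a cube is, in distribution, at least as far from the origin as a uniform point of the $k$-dimensional cube. Since the facets of a slice are again slices, this follows by a direct induction. The argument keeps one idea from Rogers, that of coning from the nearest point, and needs none of the triangulations, simplex comparisons, or log-concavity used in earlier proofs. It gives the full theorem, with a somewhat better bound.
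\end{abstract}

\section{Introduction}

A small, deliberately chosen change to an image can alter the prediction of a neural network \citep{szegedy}. Randomized smoothing guards against such changes by averaging the network over noise, which makes its prediction provably constant on a Euclidean ball \citep{cohen}. In high dimensions, that ball covers very little of the input space.

The work \citet{pas} enlarges the certified region by projecting onto a low-dimensional subspace before smoothing. The ball then becomes a cylinder, and the main result of that work, its Theorem~2, is a lower bound on the volume of the feasible part of the cylinder. The difficulty in its proof lies in a cited theorem of \citet{vaaler}: every section of the centered unit cube by a linear subspace has volume at least one. Vaaler's theorem is in turn a limiting case of the cylinder bound, so a self-contained proof has to deal with it. Our aim is to do this with as little machinery as possible.

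\subsection{Contributions}

The simplification comes from treating all affine slices of the cube at once, including those that miss the origin.
\begin{enumerate}
\item We prove a comparison inequality for these slices by induction on their dimension. The only estimate is that a sum of two vectors with nonnegative inner product is at least as long as either one.
\item We integrate over the slices that make up the cylinder to obtain \citet[Theorem~2]{pas} on its whole range of parameters. No cited result is used in the proof.
\end{enumerate}

\subsection{Related works}

\paragraph{Cube slicing via Gaussian comparison.}
The work \citet{hensley} proves the lower bound for central hyperplane sections. \citet{vaaler} handles every dimension by comparing the uniform measure on the cube with a Gaussian in the peakedness order of \citet{kanter}, an approach that relies on the log-concavity of marginals \citep{prekopa}. The authors of \citet{ahk} give another proof in their study of waist inequalities. For non-central sections meeting the inscribed ball, \citet{kr} gives lower bounds that depend only on the codimension. The area is surveyed in \citet{nt}.

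\paragraph{Cube slicing via subdivision.}
The closest earlier work, and the simplest complete proof of Vaaler's theorem that we know, is \citet{karasev}. It adapts a sphere packing argument of \citet{rogers}, triangulating the section by the nearest points of its faces and comparing each simplex with a model simplex. \citet{zw} extends this method to surface area. Two of our ingredients come from the Rogers--Karasev argument: coning from the point nearest the origin, and measuring the fraction of a polytope that lies in a ball. That argument already yields our Proposition~\ref{prop:slice} for slices through the origin. What we add is the affine formulation, which serves as its own induction hypothesis. Section~\ref{sec:compare} lists the steps that this removes.

\subsection{Notation}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\Null(M)$ is the nullspace of a matrix $M$. We put $C^n=[-1/2,1/2]^n$, with $C^0=\{0\}$. Lebesgue measure in a $k$-dimensional affine subspace is $\vol_k$, and $\vol_0$ counts points. The unit ball of $\R^k$ has volume $\omega_k=\pi^{k/2}/\Gamma(\frac k2+1)$. For a $k$-dimensional convex polytope $K$ and $u\in\R$, we write
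\[
\phi_K(u)=\frac{\vol_k(\{y\in K:\|y\|^2\le u\})}{\vol_k(K)}
\]
for the probability that a uniform point of $K$ has squared norm at most $u$.

\section{Classifier architecture}

We recall the setting of \citet{pas}. Fix $1\le p<d$ and $U\in\R^{d\times p}$ with $U\T U=I_p$. Inputs lie in $C^d$, and a base classifier $f_\theta$ maps $\R^d$ to vectors of class probabilities. The projected smoothed classifier is
\[
g(x)=\tilde g(U\T x),\qquad
\tilde g(z)=\argmax_j\ \mathbb{E}_{\epsilon\sim N(0,\sigma^2I_p)}\,f_\theta\big(U(z+\epsilon)\big)_j .
\]
It is \emph{certified at $U\T x$ with radius $R$} if $\tilde g$ is constant on the closed ball of radius $R$ about $U\T x$.

\section{Robustness certificates}
\label{sec:cert}

Section~\ref{sec:geometry} describes the region to be measured, and Section~\ref{sec:volume} states the three results that lead to the bound. Sections~\ref{sec:behavior} and~\ref{sec:limits} comment on its strength. The complete proofs are collected in Appendix~\ref{app}.

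\subsection{Describing the certified region}
\label{sec:geometry}

Since $g(y)$ depends only on $U\T y$, a certificate of radius $R$ at $U\T x$ makes $g$ constant on the cylinder
\[
\Delta_x^U(R)=\{y\in\R^d:\|U\T(y-x)\|\le R\}.
\]
The classifier plays no further role. The cylinder is a union of translates of $\Null(U\T)$, so we need to understand how affine subspaces meet the cube.

\begin{definition}
A \emph{$k$-slice} is a $k$-dimensional polytope of the form $C^n\cap A$, where $n\ge k$ is arbitrary and $A$ is an affine subspace of $\R^n$.
\end{definition}

\subsection{Bounding its volume from below}
\label{sec:volume}

We begin by showing that no $k$-slice is more concentrated near the origin than $C^k$ itself.

\begin{proposition}
\label{prop:slice}
Every $k$-slice $F$ satisfies $\phi_F(u)\le\phi_{C^k}(u)$ for all $u\in\R$.
\end{proposition}

The proof cuts $F$ into pyramids over its facets. On each facet some coordinate equals $\pm1/2$, and deleting that coordinate leaves a $(k-1)$-slice. This smaller slice may miss the origin even when $F$ contains it, which is why the definition allows affine subspaces.

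At $u=1/4$ the ball in question is inscribed in the cube, so the numerators of $\phi_F$ and $\phi_{C^k}$ are both volumes of balls. This turns the comparison into a volume bound.

\begin{corollary}
\label{cor:slice}
Let $w>0$, and let $A\subseteq\R^d$ be a $k$-dimensional affine subspace at Euclidean distance $h<w/2$ from the origin. Then $\vol_k(wC^d\cap A)\ge(w^2-4h^2)^{k/2}$.
\end{corollary}

The case $w=1$, $h=0$ is Vaaler's theorem. Integrating Corollary~\ref{cor:slice} across the cylinder gives the main result.

\begin{theorem}
\label{thm:main}
Let $x\in C^d$, let $t=\min\{\|y\|_\infty:y\in x+\Null(U\T)\}$, and let $R\in[0,1/2-t]$. Then
\begin{align}
\vol_d\big(C^d\cap\Delta_x^U(R)\big)
&\ge\omega_pR^p\big((1-2t)^2-4R^2\big)^{(d-p)/2}\label{eq:new}\\
&\ge\frac{\pi^{p/2}}{\Gamma(\frac p2+1)}R^p(1-2R-2t)^{d-p}.\label{eq:old}
\end{align}
\end{theorem}

When $R$ is a certified radius, \eqref{eq:old} is exactly \citet[Theorem~2]{pas}.

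\subsection{Behavior of the sharper bound}
\label{sec:behavior}

A certificate remains valid at smaller radii, so each bound may be optimized over the radius. Put $w=1-2t$. The function $q^p(1-q)^{d-p}$ on $[0,1]$ is largest at $q=p/d$. Hence \eqref{eq:old} is largest at $R=wp/(2d)$, as found in \citet{pas}, and \eqref{eq:new} is largest at $R=\frac w2\sqrt{p/d}$. If $w>0$ and the latter radius is certified, the ratio of the two optimized bounds is
\[
\Big(\frac dp\Big)^{p/2}\Big(\frac d{d-p}\Big)^{(d-p)/2}.
\]
This exceeds $10^{277}$ for the values $d=3072$ and $p=450$ that they use for CIFAR-10.

\subsection{Limitations}
\label{sec:limits}

Our claim is a simpler proof, and \eqref{eq:new} is not the best available estimate. The peakedness inequality behind Vaaler's proof states that $\vol_d(C^d\cap K)\ge\int_Ke^{-\pi\|y\|^2}\,dy$ for closed convex sets $K=-K$. After centering and rescaling the cylinder, it gives the lower bound $\omega_pR^pw^{d-p}e^{-\pi R^2/w^2}$, which improves on \eqref{eq:new} when $d-p\ge2$. That inequality contains Vaaler's theorem, and we do not use it.

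\section{Comparison with earlier proofs}
\label{sec:compare}

The earlier elementary route to \eqref{eq:old} consists of the reduction to a central section in \citet{pas}, followed by the argument of \citet[Section~2]{karasev}. For a section of dimension $k$, that argument has five steps.
\begin{enumerate}
\item Bound the distance from the origin to each face in terms of the codimension of the face.
\item Triangulate the section, with one simplex for each complete flag of faces.
\item Deform each simplex, one vertex at a time, into an orthoscheme (a simplex with a path of $k$ mutually orthogonal edges), checking that no point moves away from the origin.
\item Compare this orthoscheme with a model orthoscheme by a separate lemma.
\item Identify the model with a cell of the barycentric subdivision of the $k$-dimensional cube, and sum.
\end{enumerate}
Steps 3 and 4 can be merged by comparing inner products of vertices, which as we recall is closer to Rogers's own presentation. The flags, the codimension bound, and the model simplex are still needed then.

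The proof of Proposition~\ref{prop:slice} looks only at facets. It chooses one point and uses the one-line inequality \eqref{eq:key}. It constructs no triangulation, auxiliary simplex, or comparison map, and the constant comes out correctly because each step is an equality for the cube. Unlike the Gaussian route, it also needs no inequality of Brunn--Minkowski or Pr\'ekopa type and no theorem on products of measures.

\section{Conclusion}

The volume bound for projected randomized smoothing, including the cube slicing theorem on which it rested, follows from cutting a slice into pyramids and applying Fubini's theorem. Admitting off-center slices serves two purposes: it closes the induction, and it supplies a bound for each of the slices that form the certified cylinder.

\appendix
\section{Proofs for Section~\ref{sec:cert} (Robustness certificates)}
\label{app}

\begin{propagain}
Every $k$-slice $F$ satisfies $\phi_F(u)\le\phi_{C^k}(u)$ for all $u\in\R$.
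\end{propagain}

\begin{proof}
We use induction on $k$. For $k=0$ the claim holds because $F$ is a point and $C^0$ is the origin. Let $k\ge1$.

Within its affine hull, $F$ is defined by the inequalities $\pm y_i\le1/2$. Each facet $G$ of $F$ therefore equals $F\cap\{y_i=\pm1/2\}$ for some index and sign. Deleting that coordinate, written $y\mapsto y'$, maps $G$ isometrically onto a $(k-1)$-slice $G'$.

Let $a$ be the point of $F$ nearest the origin. By convexity, $\langle a,y-a\rangle\ge0$, and so $\langle a,y\rangle\ge0$, for all $y\in F$. Hence, for $y\in G$ and $s\in[0,1]$,
\begin{equation}
\|(1-s)a+sy\|^2\ \ge\ s^2\|y\|^2\ =\ s^2\big(\tfrac14+\|y'\|^2\big).
\label{eq:key}
\end{equation}

Following each ray from $a$ until it leaves $F$ partitions $F$, up to a null set, into the pyramids $Q=\conv(\{a\}\cup G)$ over the facets $G$ that do not contain $a$. The cross-section $(1-s)a+sG$ of $Q$ has volume proportional to $s^{k-1}$. A uniform point of $Q$ is thus $(1-s)a+sy$, where $y$ is uniform on $G$ and, independently, $s$ has density $ks^{k-1}$ on $[0,1]$. By \eqref{eq:key} and then the induction hypothesis,
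\begin{equation}
\phi_Q(u)\ \le\ \int_0^1\phi_{G'}\Big(\frac u{s^2}-\frac14\Big)\,ks^{k-1}\,ds
\ \le\ \int_0^1\phi_{C^{k-1}}\Big(\frac u{s^2}-\frac14\Big)\,ks^{k-1}\,ds .
\label{eq:step}
\end{equation}
Since $\phi_F(u)$ is a weighted average of the numbers $\phi_Q(u)$, it is also at most the last integral.

In the special case $F=C^k$, we have $a=0$ and every $G'$ is $C^{k-1}$, so equality holds throughout \eqref{eq:key} and \eqref{eq:step}. The last integral, which does not depend on $F$, is therefore $\phi_{C^k}(u)$.
\end{proof}

\begin{coragain}
Let $w>0$, and let $A\subseteq\R^d$ be a $k$-dimensional affine subspace at Euclidean distance $h<w/2$ from the origin. Then $\vol_k(wC^d\cap A)\ge(w^2-4h^2)^{k/2}$.
\end{coragain}

\begin{proof}
By scaling, assume that $w=1$. The ball $\{\|y\|\le1/2\}$ lies in $C^d$ and meets $A$ in a $k$-dimensional ball of radius $(1/4-h^2)^{1/2}>0$. So $F=C^d\cap A$ is a $k$-slice, and Proposition~\ref{prop:slice} gives
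\[
\frac{\omega_k(1/4-h^2)^{k/2}}{\vol_k(F)}=\phi_F(1/4)\le\phi_{C^k}(1/4)=\omega_k2^{-k}.
\]
Rearranging yields $\vol_k(F)\ge(1-4h^2)^{k/2}$.
\end{proof}

\begin{thmagain}
Let $x\in C^d$, let $t=\min\{\|y\|_\infty:y\in x+\Null(U\T)\}$, and let $R\in[0,1/2-t]$. Then \eqref{eq:new} and \eqref{eq:old} hold.
\end{thmagain}

\begin{proof}
Both bounds vanish when $R=0$, so let $R>0$. Put $k=d-p$ and $w=1-2t\ge2R$. Choose $x^*\in x+\Null(U\T)$ with $\|x^*\|_\infty=t$. Then $x^*+wC^d\subseteq C^d$ and $\Delta_x^U(R)=x^*+\Delta_0^U(R)$.

The cylinder $\Delta_0^U(R)$ is the union of the affine subspaces $Uz+\Null(U\T)$ over $z\in\R^p$ with $\|z\|\le R$. As $U$ maps $\R^p$ isometrically onto $\Null(U\T)^\perp$, the subspace indexed by $z$ is at distance $\|z\|$ from the origin. Fubini's theorem and Corollary~\ref{cor:slice} now give
\[
\vol_d\big(C^d\cap\Delta_x^U(R)\big)
\ \ge\ \int_{\|z\|<R}\vol_k\big(wC^d\cap(Uz+\Null(U\T))\big)\,dz
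\ \ge\ \omega_pR^p(w^2-4R^2)^{k/2}.
\]
This is \eqref{eq:new}, and \eqref{eq:old} follows from $w^2-4R^2=(w-2R)(w+2R)\ge(w-2R)^2$.
\end{proof}

\end{document}
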